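# Early Stopping at the Trust-Region Boundary Can Make PPO Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Policy Optimization (PPO) can be run without a fixed number of epochs, by taking gradient steps on each batch until the KL divergence between trajectory distributions crosses a threshold. Bouftini and Benzaouia (2026) propose this rule as a first-order substitute for the natural gradient. We ask how many batches it needs, given exact gradients and tabular softmax policies. We first show that plateaus, the known cause of slow softmax policy gradient, cost the rule almost nothing. We then exhibit a different obstacle. For every threshold and clipping range, there is a two-action MDP of size poly$(n)$ on which the method, started from the uniform policy, stays $1/4$-suboptimal for $2^n$ batches. Without clipping and from a suitable initial policy, $n+3$ states suffice. One nearly irrelevant decision is reversed $2^n$ times, and each reversal needs a new batch. Polynomially many batches suffice if the same trust-region problem is solved exactly, or if the stopping rule is deleted and each batch is optimized for long enough.

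## 1 INTRODUCTION

On-policy reinforcement learning collects fresh data for every policy update, so the number of batches is a basic measure of its cost. The natural policy gradient [Kakade, 2001] and TRPO [Schulman et al., 2015] use the KL divergence to choose both the direction and the length of an update. PPO [Schulman et al., 2017] takes Euclidean gradient steps on a clipped surrogate, and leaves the length to its hyperparameters.

Bouftini and Benzaouia [2026] let the KL divergence determine the length again. Their Algorithm 1 takes as many steps as are needed to reach the boundary of a trust region on trajectory distributions. They argue in their Section 3.1 that this serves much the same purpose as the natural gradient. Their theory concerns a single update, which leaves a question about the whole run: *if gradient steps are free, do polynomially many batches suffice?*

Existing lower bounds do not answer this. Li et al. [2021] show that softmax policy gradient can spend doubly exponentially many steps on plateaus. The policy barely moves on a plateau, so the stopping rule can cross it in very few batches. A lower bound on batches requires a path that is long in the space of distributions.

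We construct such a path. Our contributions are as follows:

- **Plateaus are nearly free.** The number of batches is bounded in terms of how often advantages change sign. The number of gradient steps enters only through its iterated logarithm (Theorem 1).
- **Exponentially many batches can be necessary.** This holds with clipping, uniform initialization, inverse-polynomial coverage of every state and an arbitrary threshold (Theorem 2). Without clipping and from a chosen initial policy, the bound is $2^{S-3}$ on $S$ states (Theorem 3).
- **Softmax policy gradient can follow an exponentially long path** in the space of trajectory distributions (Corollary 1).
- **The cause is the combination of Euclidean steps and early stopping.** Changing either one restores a polynomial bound (Proposition 1).

## 2 BACKGROUND AND NOTATION

We consider acyclic episodic MDPs with $S$ reachable nonterminal states, actions $\{+,-\}$ and initial distribution $\mu$. An episode has at most $T$ decisions, where $T\ge2$, and all action values lie in $[0,1]$. Let $\rho_\pi(s)$ be the probability of visiting $s$, so that $\sum_s\rho_\pi(s)\le T$. Let $P^\pi$ be the trajectory distribution, $J(\pi)$ the expected return and $J^*$ its maximum. We use the performance difference identity [Kakade and Langford, 2002] and the chain rule:

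$$J(\pi')-J(\pi)=\sum_s\rho_{\pi'}(s)\sum_a\pi'(a|s)A^\pi(s,a),\tag{1}$$

$$D_{\rm KL}(P^\pi\|P^{\pi'})=\sum_s\rho_\pi(s)\,D_{\rm KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big).\tag{2}$$

Policies are tabular softmax: $\pi_\theta(+|s)=\sigma(z_s)$, where $\sigma$ is the logistic function and $z_s=\theta_{s,+}-\theta_{s,-}$. Batch $k$ has behavior policy $\pi_k$, with visitation $\rho_k$, advantage $A_k$ and action gap $\Delta_k(s)=A_k(s,+)-A_k(s,-)$. With $r=\pi_\theta(a|s)/\pi_k(a|s)$, its objective is

$$L_k(\theta)=\frac1T\sum_{s,a}\rho_k(s)\pi_k(a|s)\min\big\{rA_k(s,a),\ \mathrm{clip}(r,1-\epsilon,1+\epsilon)A_k(s,a)\big\}.$$

**Definition 1.** *In a $(\delta,\epsilon)$-run, batch $k$ starts at $\pi_k$ and takes one or more gradient ascent steps on $L_k$. Its last iterate is $\pi_{k+1}$. A step may be taken only from an iterate with $D_{\rm KL}(P^{\pi_k}\|P^{\pi_\theta})\le\delta$. The learning rates $\lambda\in(0,1]$ may vary arbitrarily, provided their sum diverges. A batch is allowed never to end.*

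Algorithm 1 of Bouftini and Benzaouia, with exact expectations and advantages, is the run that ends a batch only when forced to. The definition also covers epoch caps, and vanilla policy gradient is the run with one step per batch.

Differentiating $L_k$ shows that a step is

$$z_s\leftarrow z_s+h\,\chi\,\rho_k(s)\Delta_k(s)\,\sigma'(z_s),\qquad h=2\lambda/T\le1,\quad\chi\in[0,1].\tag{3}$$

If $q$ is the probability of the worse action under $\pi_k$, that action contributes $1-q$ to $\chi$ while its term is unclipped, and the better action contributes $q$. Thus $\chi=1$ when neither is clipped.

## 3 METHODOLOGY

This section builds the hard MDPs. All proofs are in Appendix A.

### 3.1 PPO AS FOLLOW-THE-LEADER

We start from a small acyclic two-action MDP, whose states we call *nodes*. Each node $v$ is replaced by a *corridor*: a list of states with positive weights $w_s$ summing to one. Let $W_s$ be the total weight of $s$ and all later states in the list. At $s$, with probability $w_s/W_s$ the chosen action is executed as an action of $v$. Otherwise the agent moves to the next state with no reward. Random payments are replaced by their means.

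Let $d_v\ge\mu(v)$ be the probability of entering the corridor, and $V_v$ the value on entry. Let $Q_v^\pm$ be the values of executing the two actions, and put $y_v=Q_v^+-Q_v^-$. Action $+$ is executed with probability $p_v=\sum_sw_s\sigma(z_s)$, and

$$V_v=Q_v^-+p_vy_v,\qquad\rho(s)=d_vW_s,\qquad\rho(s)\Delta(s)=w_sd_vy_v.\tag{4}$$

Let each gradient step last $h$ units of time. Then $d_v(t),p_v(t),y_v(t),V_v(t)$ refer to the *behavior* policy at time $t$, so they are right-continuous and constant on each batch. The logit $z_s(t)$ refers to the current iterate, interpolated linearly within a step. Define

$$G(z)=2z+2\sinh z,\qquad Y_v(t)=Y_v(0)+\int_0^td_vy_v,$$

so that $G'=1/\sigma'$. We initialize with $G(z_s(0))=w_sY_v(0)$. The uniform policy has every $Y_v(0)=0$.

**Lemma 1.** *All state and action values are nondecreasing in time. For every Lipschitz function $\Phi$, $\left|\int_0^ty_v\,d\Phi\right|\le4\max_{[0,t]}|\Phi|$.*

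**Lemma 2.** *An unclipped step changes $G(z_s)$ by between $1/2$ and $2$ times the change in $w_sY_v$. If a step begins at time $t$ and no earlier step was clipped at $s$, then*

$$|G(z_s(t))-w_sY_v(t)|\le4w_s\max_{[0,t]}|z_s|.$$

Without clipping, each node therefore favors the action with the larger *cumulative* advantage. To keep this property under clipping, we use a special corridor. An *$(R,M)$-ladder* consists of $R$ consecutive rounds of $M+1$ states, and the weights in each round are

$$\tfrac1R\big(2^{-M},\,2^{-M},\,2^{-M+1},\dots,2^{-1}\big).$$

Whatever the scale of $Y_v$, the states of some weight are nearly uniform. They trigger the stopping rule before any ratio reaches the clipping boundary.

**Lemma 3.** *Let $v$ be an $(R,M)$-ladder with $Y_v(0)=0$ and $R\ge4M+10^6\delta/(\epsilon^2\mu(v))$. In a $(\delta,\epsilon)$-run, no step beginning by time $2^M$ is clipped in this ladder. For all $t\le2^M$,*

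$$\big|p_v(t)-\mathbf 1\{Y_v(t)>0\}\big|\le\min\{1,\ 8MR/|Y_v(t)|\}.$$

When $Y_v(0)=0$, define the regret $\mathrm{Reg}_v(t)=Y_v(t)^+-\int_0^tp_v\,dY_v$.

**Lemma 4.** *Let $Y_v(0)=0$ and $\Lambda,\bar t\ge1$. If $|p_v-\mathbf 1\{Y_v>0\}|\le\min\{1,\Lambda/|Y_v|\}+\omega$ on $[0,\bar t]$, then on this interval*

$$|\mathrm{Reg}_v(t)|\le\sqrt{4\Lambda(1+\ln\bar t)\,t}+\omega t.$$

### 3.2 A COUNTER THAT CONSUMES THE TRUST REGION

From now on $n$ exceeds a sufficiently large absolute constant $n_0$, and

$$m=n^2,\qquad\alpha=\frac1{50(m+1)},\qquad\eta=8^{-n},\qquad\kappa_j=2\alpha\eta\,(\eta/4)^j.$$

The *counter* attached to a node $c$ at level $\ell\in[2/5,1/2]$ has nodes $x_0,\dots,x_n$, each of initial mass $\alpha$. No outside node leads into it. Its actions are listed below, and the episode ends in all unlisted cases.

| Node | Action $+$ | Action $-$ |
|---|---|---|
| $x_0$ | With probability $\eta$, go to $c$. | Pay $\eta(\ell+3\alpha)$. |
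| $x_{j+1}$ | With probability $\eta$, go to $x_j$. | With probability $\eta$, pay $\kappa_j/4$ and execute a uniformly random action of $x_j$, bypassing its corridor. |

Node $x_{j+1}$ compares the performance of $x_j$ with that of a coin flip. If $x_j$ has small regret, its cumulative gain over a coin flip is about $|Y_{x_j}|/2$. Each node therefore applies the tent map $\Theta(x)=2|x|-1$ to the rescaled time-averaged gap of the previous node. One monotone change in the value of $c$ becomes $2^n$ reversals at $x_n$.

**Lemma 5.** *Write $\bar V_c(t)=\frac1t\int_0^tV_c$, and let the counter start from the uniform policy. Suppose that $0<t_-<t_+$ satisfy*

$$\bar V_c(t_-)\le\ell+\alpha,\qquad\bar V_c(t_+)\ge\ell+5\alpha,$$

*and that $|\mathrm{Reg}_{x_j}(t)|\le2^{-4n^2}t$ for all $j$ and all $t\in[t_-,t_+]$. Then at least $2^n$ batches begin before $t_+$. Moreover, there are times $t^{(0)}<\dots<t^{(2^n)}$ in $[t_-,t_+]$ with $(-1)^lY_{x_n}(t^{(l)})\ge2^{-4n^2}t^{(l)}$.*

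### 3.3 A DELAY FROM THE UNIFORM POLICY

The counter needs a node whose value rises very late, and the lower bound needs an important node whose value rises later still. A chain of growing delays supplies both, in the spirit of Li et al. [2021].

Put $\ell_i=\frac25+5i\alpha$, so that $\ell_{m+1}=\frac12$, and put $\nu=\alpha^3/8$.

| Node | Initial mass | Action $+$ | Action $-$ |
|---|---|---|---|
| $c_0$ | $\nu$ | Pay $4/5$ and end. | End. |
| $c_i$, $1\le i\le m$ | $\nu$ | Go to $c_{i-1}$. | Pay $\ell_i$ and end. |
| $b_i$, $1\le i\le m$ | $\alpha$ | Pay $\alpha$ and go to $c_{i-1}$. | Go to $c_i$. |
| $c_{m+1}$ | The rest, at least $0.94$ | Go to $c_m$. | Pay $\ell_{m+1}$ and end. |

Attach the counter to $c_{m-2}$ at level $\ell_{m-2}$. Set

$$M=n^3,\quad R=4M+\Big\lceil\frac{10^6\delta}{\epsilon^2\nu}\Big\rceil,\quad\Lambda=8MR,\quad\Gamma=4M\Lambda,\quad R_0=1024\,\Gamma\alpha^{-8}.$$

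Node $c_0$ is an $(R_0,M)$-ladder, and every other node is an $(R,M)$-ladder.

Node $b_i$ sends heavy traffic to $c_i$ while action $+$ is bad there, and withdraws it soon after that action becomes good. Node $c_i$ must then undo its cumulative advantage with very little traffic.

Write $V_i=V_{c_i}$ and $\tau_i=\inf\{t:V_i(t)>\ell_i+\alpha\}$.

**Lemma 6.** *If $\delta/\epsilon^2\le2^n$, every $(\delta,\epsilon)$-run from the uniform policy satisfies*

$$\tau_0\ge\alpha R_0,\qquad\tau_i>\tau_{i-1}/\alpha\quad(1\le i\le m),\qquad\tau_m\le2^M.$$

## 4 RESULTS

### 4.1 PLATEAUS ARE NEARLY FREE

For each state, count the sign changes in $\Delta_0(s),\dots,\Delta_{B-1}(s)$, ignoring zeros. Let $X$ be the total over states. Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(l+1)=e^{\mathrm{tow}(l)}$ and $\log^*K=\min\{l:\mathrm{tow}(l)\ge K\}$.

**Theorem 1.** *Suppose the first $B$ batches of a run from the uniform policy each end with divergence above $\delta$, and contain $K$ gradient steps in total. Then*

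$$B\le(S+X)\big(2T/\delta+\log^*K\big).$$

Even doubly exponentially many steps fit into polynomially many batches, unless advantages change sign very often.

### 4.2 EXPONENTIAL LOWER BOUNDS

**Theorem 2.** *Let $n\ge n_0$, $\delta>0$ and $\epsilon\in(0,1)$ satisfy $\delta/\epsilon^2\le2^n$. There is an MDP with $S=T=O\big(n^{31}(1+\delta/\epsilon^2)\big)$ in which every policy visits every state with probability at least $S^{-2}$, and every $(\delta,\epsilon)$-run from the uniform policy has*

$$J^*-J(\pi_k)>\tfrac14\qquad\text{for all }k<2^n.$$

For fixed hyperparameters, this is $\exp(S^{\Omega(1)})$ batches. The size is linear in $\delta$. Raising the threshold to $\frac{1-\epsilon}{1+\epsilon}\ln(N/c)$, as Bouftini and Benzaouia recommend for $N$ trajectories and a constant $c$, enlarges the hard instance by only a factor $O(\log N)$.

The ladders serve to handle clipping, and the chain serves to handle uniform initialization. Without them, the bound is within a factor of eight of the number of deterministic policies.

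**Theorem 3.** *For $n\ge n_0$ there is an MDP with $S=T=n+3$ and $\min_s\mu(s)=\Omega(n^{-2})$ with the following property. For every $\delta>0$ there is an initial softmax policy from which every run with threshold $\delta$ and no clipping has $J^*-J(\pi_k)>\frac14$ for all $k<2^{S-3}$.*

**Corollary 1.** *In Theorems 2 and 3,*

$$\sum_{k:\ J^*-J(\pi_k)>1/4}D_{\rm TV}(P^{\pi_k},P^{\pi_{k+1}})=\Omega(2^n/n^2).$$

In particular, vanilla softmax policy gradient can follow a path whose length is exponential in total variation, and hence also in the Fisher–Rao metric.

### 4.3 ABLATIONS

The following bounds use standard arguments [Kakade and Langford, 2002; Even-Dar et al., 2009; Agarwal et al., 2021]. We include them to locate the cause of the slowdown.

**Proposition 1.** *In every MDP of Section 2:*

*(a) Natural gradient. For $0<\beta\le\sqrt{8\delta/T}$, the update $\pi_{k+1}\propto\pi_ke^{\beta A_k}$ stays in the trust region. From the uniform policy, $J^*-J(\pi_B)\le\frac{T\ln2}{\beta B}+\frac{T\beta}8$.*

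*(b) Exact trust-region step. Suppose $\rho_\pi\ge\rho_{\min}>0$ for all $\pi$. If $\pi_{k+1}$ maximizes the unclipped surrogate in the trust region, then $J^*-J(\pi_B)\le S/\big(\rho_{\min}(1-e^{-\delta/T})B\big)$.*

*(c) No stopping rule. If the KL test is deleted and each batch takes sufficiently many steps (3) at a constant learning rate, then $J^*-J(\pi_B)\le T/(\epsilon B)$.*

*Parts (b) and (c) hold from any initial softmax policy.*

## 5 RELATED WORK

**Early stopping and convergence of PPO.** Early stopping on a per-state divergence appears in Achiam [2018], Dossa et al. [2021] and Sun et al. [2022]. The trajectory-level rule and its natural-gradient interpretation are due to Bouftini and Benzaouia [2026]. Recent upper bounds for PPO treat learned critics [Su et al., 2026] and KL regularization [Huang et al., 2026]. Sharon and Kuhnle [2026] compare the number of KL-capped natural gradient steps with the number needed along a geodesic. We know of no earlier superpolynomial lower bound on batches when each batch may contain unboundedly many gradient steps.

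**Slow policy gradient.** The closest result is that of Li et al. [2021], who prove a lower bound of order $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ on the number of steps at a small constant learning rate. Their bound is larger than ours, but it counts the steps that the stopping rule makes free. Theorem 1 shows why a step count alone does not give a batch count. Our chain borrows their ideas of delays that compound along a chain and of auxiliary states that supply traffic.

**Follow-the-leader and counters.** Lemma 2 is an instance of the correspondence between gradient descent and reparameterized mirror descent [Amid and Warmuth, 2020]. Panageas et al. [2023] and Anagnostides et al. [2026] exploit the inertia of cumulative payoffs in potential games. The latter also obtain exponentially many switches, by writing a long path into a payoff table of exponential size. Our MDP has polynomial size. Repeated folding goes back to Klee and Minty [1972], and MDP counters for policy iteration were built by Melekopoglou and Condon [1994] and Fearnley [2010]. Those counters respond to current advantages, whereas ours folds time averages.

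## 6 DISCUSSION AND LIMITATIONS

A KL stopping rule fixes how far the policy moves, but the Euclidean gradient decides where that movement is spent. In our examples no update lowers the value of any state and no ratio is clipped, yet the batches are used up by a decision that hardly affects the return. A stable run is therefore no evidence that the method has the efficiency of the natural gradient.

The results have three limitations. First, they concern exact gradients, tabular policies and the plain gradient steps written in Algorithm 1 of Bouftini and Benzaouia. They do not cover sampling noise or the Adam optimizer used in that paper's experiments, and they do not contradict those experiments. Second, the instances are worst-case: the counter uses exponentially small probabilities and rewards, and Theorem 3 starts two nodes at extremely confident policies. Third, the exponent $31$ in Theorem 2 is not optimized. We do not know whether $2^{\Omega(S)}$ batches can be necessary with clipping and uniform initialization.

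## A PROOFS OF THEOREMS AND LEMMAS

We use the following consequences of $G'(z)=2+2\cosh z$ and $|G(z)|\le4\sinh|z|$:

$$G'\ge4,\qquad|G''|\le G',\qquad1+|G|\le2G',\qquad|G(z)|\le2e^{|z|}.\tag{5}$$

Also, $G'\le5$ on $[-\frac12,\frac12]$.

### A.1 THE DYNAMICS

**Proof of Lemma 1.** By (3), during batch $k$ the logit $z_s$ can move only in the direction of the sign of $\Delta_k(s)$. Hence $\bar A_k(s):=\sum_a\pi_{k+1}(a|s)A_k(s,a)\ge0$. Applying (1) from state $s$ gives

$$V^{\pi_{k+1}}(s)-V^{\pi_k}(s)\ge\bar A_k(s)\ge0.\tag{6}$$

So $Q_v^+$ and $Q_v^-$ are nondecreasing in $[0,1]$. Their difference $y_v$ has absolute value at most $1$ and total variation at most $2$. Summation by parts gives the integral bound. ∎

**Proof of Lemma 2.** By (3) and (4), an unclipped step from $z$ has increment $\zeta$ with $G'(z)\zeta=hw_sd_vy_v$. This is the change in $w_sY_v$, and $|\zeta|\le\frac14$. By (5), $G'$ stays within a factor $e^{1/4}<2$ of $G'(z)$ during the step, which proves the first claim. Taylor's theorem and $y_v\zeta\ge0$ give

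$$|G(z+\zeta)-G(z)-hw_sd_vy_v|\le G'(z)\zeta^2=hw_sd_vy_v\zeta\le w_sy_v\zeta.$$

The sum of these errors is at most $w_s\int_0^ty_v\,dz_s$. Apply Lemma 1. ∎

**Proof of Lemma 3.** We use induction on steps. Consider a step beginning at $t\le2^M$, and suppose no earlier step was clipped in the ladder.

*Tracking.* Let $Z=\max_{[0,t]}|z_s|$. Since $w_s\le\frac12$ and $|Y_v|\le t$ on $[0,t]$, Lemma 2 gives

$$2Z+e^Z-1\le G(Z)\le t/2+2Z.$$

Thus $Z\le M$. At all step boundaries up to $t$ we therefore have

$$|G(z_s)-w_sY_v|\le4Mw_s\le w_sR.\tag{7}$$

*The stopping rule limits the change in $Y_v$.* Write $Y,z_s$ for the values at the start of the current batch, and $Y',z_s'$ for those at time $t$. Put $U=R+|Y|$ and $\gamma=\epsilon/160$.

We have $2^{-1}U/R\ge\frac12$ and $2^{-M}U/R\le1$, so some weight $w$ of the ladder satisfies $wU\in[\frac12,1]$. All states of weight $w$ have followed the same recursion, so they share logits $z,z'$. By (7), $|G(z)|\le wU\le1$, whence $|z|\le\frac14$. Each round contains such a state, so their total visitation is at least

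$$\mu(v)\sum_{i=1}^R(1-i/R)=\mu(v)(R-1)/2.$$

The KL divergence at each of them is $\int_z^{z'}(\sigma(x)-\sigma(z))\,dx$. If $|z'-z|>\gamma$, this exceeds $\gamma^2/10$. By (2), the trajectory divergence would then exceed $\mu(v)(R-1)\gamma^2/20\ge\delta$, and no step could be taken. So $|z'-z|\le\gamma$.

All increments within a batch have the same sign, so Lemma 2 gives $w|Y'-Y|\le2|G(z')-G(z)|\le10\gamma$. Hence

$$|Y'-Y|\le20\gamma U.\tag{8}$$

*The step is unclipped.* For any state $s$ of the ladder, (7), (5) and $w_sR\le\frac12$ give

$$w_sU\le2w_sR+|G(z_s)|\le2G'(z_s).$$

By (5), Lemma 2 and (8),

$$G'(z_s)\big(1-e^{-|z_s'-z_s|}\big)\le|G(z_s')-G(z_s)|\le40\gamma w_sU\le\tfrac\epsilon2G'(z_s).$$

The function $\ln\sigma$ is $1$-Lipschitz, so both ratios at $s$ lie in $[1-\frac\epsilon2,(1-\frac\epsilon2)^{-1}]\subset(1-\epsilon,1+\epsilon)$. This completes the induction.

*The behavior policy follows the sign of $Y_v$.* Let $Y''$ be the value of $Y_v$ at any time during this step. By (8), $|Y''-Y|\le U/8+1\le U/2$. The claimed bound is trivial if $|Y''|<8R$, so by symmetry assume $Y''\ge8R$. Then $Y>0$ and $Y\ge\frac23Y''-\frac13R$. By (7),

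$$G(z_s)\ge w_s(Y-R)\ge w_sY''/2.$$

Hence $1-\sigma(z_s)\le e^{-z_s}\le4/(w_sY'')$. Multiplying by $w_s$ and summing gives $1-p_v\le4R(M+1)/Y''\le8MR/Y''$. ∎

**Proof of Lemma 4.** Let $\psi(x)=\min\{1,\Lambda/|x|\}$ and $\Psi(x)=\int_0^x\psi$. Then $|\Psi(Y_v)|\le\Lambda(1+\ln\bar t)$ on $[0,\bar t]$, and Lemma 1 gives

$$\int_0^t\psi(Y_v)\,d_vy_v^2=\int_0^ty_v\,d\Psi(Y_v)\le4\Lambda(1+\ln\bar t).$$

Since $\mathrm{Reg}_v(t)=\int_0^t(\mathbf 1\{Y_v>0\}-p_v)\,dY_v$, its absolute value is at most $\int_0^t\psi(Y_v)d_v|y_v|+\omega t$. Apply Cauchy–Schwarz, using $\int_0^t\psi(Y_v)d_v\le t$. ∎

### A.2 THE COUNTER AND THE CHAIN

**Proof of Lemma 5.** Use the subscript $j$ for $x_j$. Put $f_j=y_j/\kappa_j$ and $F_j(t)=\frac1t\int_0^tf_j$. The construction gives $y_{j+1}=\eta\big((p_j-\frac12)y_j-\kappa_j/4\big)$, so

$$f_0=\frac{V_c-\ell-3\alpha}{2\alpha},\qquad f_{j+1}=4p_jf_j-2f_j-1.\tag{9}$$

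In particular $|f_{j+1}|+1\le2(|f_j|+1)$, so $|f_j|\le2^n/\alpha$.

An episode continues past a counter node with probability at most $\eta$, so $\alpha\le d_j\le\alpha+\eta$. Therefore

$$\Big|\frac{Y_j(t)}{\alpha\kappa_jt}-F_j(t)\Big|\le\frac{4^{-n}}{\alpha^2},\qquad\Big|\frac{\int_0^tp_j\,dY_j}{\alpha\kappa_jt}-\frac1t\int_0^tp_jf_j\Big|\le\frac{4^{-n}}{\alpha^2}.\tag{10}$$

For $t\in[t_-,t_+]$, the regret hypothesis now gives

$$\Big|\frac1t\int_0^tp_jf_j-F_j(t)^+\Big|\le\xi:=\frac{2\cdot4^{-n}}{\alpha^2}+\frac{2^{-4n^2}}{\alpha\kappa_n}.$$

Since $\kappa_n=2\alpha\,2^{-3n^2-5n}$, we have $2^{n+2}\xi\le\frac12$ for $n\ge n_0$.

Average (9) over $[0,t]$ and use $4x^+-2x-1=\Theta(x)$. This gives $|F_{j+1}-\Theta(F_j)|\le4\xi$. As $\Theta$ is $2$-Lipschitz,

$$|F_n-\Theta^n(F_0)|\le2^{n+2}\xi\le\tfrac12\qquad\text{on }[t_-,t_+].$$

The function $F_0$ is continuous, with $F_0(t_-)\le-1$ and $F_0(t_+)\ge1$. For $0\le l\le2^n$, let $t^{(l)}$ be the first time in $[t_-,t_+]$ at which it equals $-1+2l/2^n$. The iterated tent map satisfies $\Theta^n(-1+2l/2^n)=(-1)^l$, so $(-1)^lF_n(t^{(l)})\ge\frac12$. By (10),

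$$(-1)^lY_n(t^{(l)})\ge\alpha\kappa_nt^{(l)}/4\ge2^{-4n^2}t^{(l)}.$$

Each of the $2^n$ intervals $(t^{(l)},t^{(l+1)})$ thus contains a time at which $y_n$ has sign $(-1)^{l+1}$. Since $y_n$ is constant on each batch, these times lie in $2^n$ different batches. ∎

**Proof of Lemma 6.** Lemma 3 applies to every node. With Lemma 4 it gives, for $v\ne c_0$ and $t\le2^M$,

$$|p_v(t)-\mathbf 1\{Y_v(t)>0\}|\le\Lambda/|Y_v(t)|,\qquad|\mathrm{Reg}_v(t)|\le\sqrt{\Gamma t}.\tag{11}$$

For $c_0$, the first bound holds with $\Lambda_0=8MR_0$ in place of $\Lambda$.

*Upper bound.* Put $u_0=2\Lambda_0/(\alpha\nu)$ and $u_i=(9/\nu)^iu_0$. Since $\delta/\epsilon^2\le2^n$, we have $\log u_m=O(n^2\log n)$, so $u_m\le2^M$.

We claim that $V_i(u_i)\ge\frac45-(i+1)\alpha$. For $i=0$ this follows from $Y_{c_0}(u_0)\ge\frac45\nu u_0\ge\Lambda_0/\alpha$. If it holds for $i-1$, then $y_{c_i}\ge\frac14$ from time $u_{i-1}$ on, and

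$$Y_{c_i}(u_i)\ge-u_{i-1}+\tfrac\nu4(u_i-u_{i-1})\ge u_{i-1}\ge\Lambda/\alpha.$$

So $p_{c_i}(u_i)\ge1-\alpha$, which proves the claim. Hence $\tau_m\le u_m\le2^M$.

*Base case.* In $c_0$ we have $|z_s(t)|\le t/R_0$. So $V_0(t)\le\frac25+t/R_0$, and $\tau_0\ge\alpha R_0$.

*Growth.* The value $V_i$ is a convex combination of $V_{i-1}$ and $\ell_i$. Thus $V_i>\ell_i+\alpha$ implies $V_{i-1}\ge V_i$, and $\tau_i\ge\tau_{i-1}$. We also have

$$y_{b_i}=\alpha+V_{i-1}-V_i=\alpha+(1-p_{c_i})y_{c_i}.\tag{12}$$

Before time $\tau_{i-1}$, each of the following implies the next:

$$y_{c_i}\le-4\alpha,\qquad p_{c_i}\le\tfrac12,\qquad y_{b_i}\le-\alpha,\qquad p_{b_i}\le\tfrac12.\tag{13}$$

The first two also hold for $i=m+1$.

Fix $1\le i\le m$ and write $c=c_i$, $b=b_i$, $\tau=\tau_{i-1}$ and $t=\tau_i$. Suppose for a contradiction that $t\le\tau/\alpha$.

Decompose $d_c=\alpha(1-p_b)+e$. The remainder $e\ge0$ consists of the initial mass $\nu$, at most $\eta\le\nu$ from the counter, and the flows $d_vp_v$ from $v=c_{i+1}$ and, if it exists, $v=b_{i+1}$. By (13), each such $v$ has $y_v\le-\alpha$ before $t$. So $\alpha\int_0^td_vp_v\le\mathrm{Reg}_v(t)\le\sqrt{\Gamma t}$, and

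$$\int_0^te\le2\nu t+2\sqrt{\Gamma t}/\alpha.$$

For every node, $\int_0^t(1-p_v)\,dY_v=\min\{Y_v(t),0\}+\mathrm{Reg}_v(t)$. Moreover, $d_b=\alpha$ and (12) give

$$\int_0^t(1-p_c)\,dY_c=\int_0^t(1-p_b)\,dY_b-\alpha^2\int_0^t(1-p_b)+\int_0^te\,(1-p_c)y_c.$$

By (13), $\int_0^t(1-p_b)\ge\tau/2$. Combining these facts with (11),

$$\min\{Y_c(t),0\}\le-\frac{\alpha^2\tau}2+2\nu t+\frac{4\sqrt{\Gamma t}}\alpha.$$

The second term is at most $\alpha^2\tau/4$. The third is at most $\alpha^2\tau/8$, because $\tau\ge1024\,\Gamma\alpha^{-7}$. Hence $Y_c(t)\le-\alpha^2\tau/8\le-\Lambda/\alpha$.

It follows that $p_c(t)\le\alpha$ and $V_i(t)\le\ell_i+\alpha$. But $V_i$ is a right-continuous step function, so $V_i(\tau_i)>\ell_i+\alpha$. This is a contradiction. ∎

### A.3 THE MAIN RESULTS

**Proof of Theorem 1.** By (2), each batch has a state whose KL divergence exceeds $\delta/T$. Charge the batch to one such state. Let $q>q'$ be the probabilities of that state's worse action before and after the batch. The divergence is at most $q\ln(q/q')$. With $\phi=\delta/(Tq)$ and $\phi'=\delta/(Tq')$, this gives

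$$\phi'>\phi e^\phi,\qquad\phi<\ln(1/q')\le\ln(1+e^{K/4})\le K.$$

For each state, split the batches into stretches on which its gap does not change sign. There are $S+X$ stretches in all. Within a stretch, $\phi$ is nondecreasing and at least $\delta/T$.

A charged batch with $\phi\le1$ has $1/\phi'<1/\phi-1/(1+\phi)\le1/\phi-\frac12$. So a stretch has at most $2T/\delta$ of these. The $l$-th charged batch with $\phi>1$ has $\mathrm{tow}(l-1)<\phi<K$. So a stretch has at most $\log^*K$ of those. ∎

**Proof of Theorem 2.** Take the MDP of Section 3.3. We have $R=O(n^6(1+\delta/\epsilon^2))$ and $R_0=O(n^{22}R)$, so

$$S=(M+1)\big(R_0+(2m+n+2)R\big)=O\big(n^{31}(1+\delta/\epsilon^2)\big).$$

Every $W_s$ is at least the last weight of its ladder, so every state has visitation at least $\nu/(2R_0)\ge S^{-2}$.

We apply Lemma 5 with $c=c_{m-2}$, $\ell=\ell_{m-2}$, $t_-=\tau_{m-2}$ and $t_+=\tau_m$. By definition, $\bar V_c(t_-)\le\ell+\alpha$. From time $\tau_{m-1}$ on, $V_c\ge V_{m-1}>\ell+6\alpha$. Since $\tau_{m-1}\le\alpha t_+$ by Lemma 6,

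$$\bar V_c(t_+)\ge(1-\alpha)(\ell+6\alpha)\ge\ell+5\alpha.$$

Lemma 6 also gives $t_-\ge\Gamma\alpha^{-m}$ and $t_+\le2^M$. By (11), $|\mathrm{Reg}_{x_j}(t)|/t\le\alpha^{m/2}\le2^{-4n^2}$ on $[t_-,t_+]$.

Thus at least $2^n$ batches begin before $\tau_m$. Before that time $V_m<\frac12$, so $V_{m+1}\le\frac12$. The optimal value of $c_{m+1}$ is $\frac45$, so the suboptimality is at least $0.94\cdot0.3>\frac14$. ∎

**Proof of Theorem 3.** Every corridor is now a single state. Take a node $g$ whose actions $+,-$ pay $1,0$, and a node $c$ whose actions pay $\frac45,0$. Both end the episode. Attach the counter to $c$ at level $\frac25$. Set $\mu(g)=\frac12$, and give $c$ the remaining mass, which is at least $0.48$.

Initialize $Y_c(0)=-D$, $Y_g(0)=-10D$ and $Y_{x_j}(0)=0$. We let $D\to\infty$ with $n$ and $\delta$ fixed. All estimates are uniform over runs.

Fix a node $v$ and a time $t\le9D$, and let $z$ be the logit from which the current step is taken. Lemma 2 shows that the largest absolute logit $Z$ up to that iterate satisfies $G(Z)\le19D+4Z$. So $Z=O(\ln D)$ and $|G(z)-Y_v(t)|=O(\ln D)$. If $|Y_v(t)|\ge\sqrt D$ and $D$ is large, then $z$ has the sign of $Y_v(t)$ and $|z|\ge\frac13\ln D$.

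This iterate passed the KL test, and $\mu(v)\ge\alpha$. Hence

$$\frac\delta\alpha\ge D_{\rm KL}\big(\mathrm{Ber}(p_v)\,\|\,\mathrm{Ber}(\sigma(z))\big)\ge|z|\,\big|p_v-\mathbf 1\{z>0\}\big|-\ln2.$$

Therefore

$$|p_v-\mathbf 1\{Y_v>0\}|\le\omega:=\frac{3(1+\delta/\alpha)}{\ln D}\qquad\text{whenever }|Y_v|\ge\sqrt D.\tag{14}$$

Lemma 4 with $\Lambda=\sqrt D$ now gives $\mathrm{Reg}_{x_j}(t)/t\to0$ uniformly on $[D,9D]$.

We have $Y_c\le-D/5$ on $[0,D]$ and $Y_c\ge D/10$ on $[3D,9D]$. By (14), $\bar V_c(D)\le\omega$ and $\bar V_c(9D)\ge\frac8{15}(1-\omega)$. For large $D$, Lemma 5 applies with $t_-=D$ and $t_+=9D$, so $2^n$ batches begin before $9D$.

Throughout $[0,9D]$ we have $Y_g\le-D$, so $p_g\le\omega$. The suboptimality is at least $(1-\omega)/2>\frac14$. ∎

**Proof of Corollary 1.** Consider the times $t^{(l)}$ of Lemma 5. In Theorem 2, $|Y_{x_n}|\ge2^{-4n^2}\Gamma\alpha^{-m}\ge10\Lambda$ at these times. In Theorem 3, $|Y_{x_n}|\ge\sqrt D$ for large $D$. By (11) or (14), $p_{x_n}$ is alternately at least $0.9$ and at most $0.1$.

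The event that an episode starts at $x_n$ and executes $+$ there has probability $\alpha p_{x_n}$. By the triangle inequality, the total variation distances sum to at least $0.8\,\alpha2^n$. All the updates involved start from policies in force before $t_+$, which are more than $\frac14$-suboptimal. ∎

**Proof of Proposition 1.** Let $\pi^*$ be optimal and $a_k(s)=\max_aA_k(s,a)$. By (1),

$$J^*-J(\pi_k)\le\sum_s\rho_{\pi^*}(s)a_k(s).$$

All three methods have $\bar A_k\ge0$ at every state. In (b) this holds because resetting a state with $\bar A_k(s)<0$ to $\pi_k$ would preserve feasibility and raise the surrogate. So (6) applies, $J(\pi_k)$ is nondecreasing, and $\sum_k\bar A_k(s)\le1$. It suffices to bound $\sum_{k<B}(J^*-J(\pi_k))$ and divide by $B$.

(a) Let $Z_k(s)$ be the normalizing constant of the update. By Hoeffding's lemma, $D_{\rm KL}(\pi_k(\cdot|s)\|\pi_{k+1}(\cdot|s))=\ln Z_k(s)\le\beta^2/8$. With (2), this gives feasibility. Substitute $\beta A_k=\ln(\pi_{k+1}/\pi_k)+\ln Z_k$ into (1) with $\pi'=\pi^*$ and telescope. The sum is at most $T\ln2/\beta+BT\beta/8$.

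(b) Mix $\pi_k$ with a greedy policy, giving the latter weight $\vartheta=1-e^{-\delta/T}$. The mixture has divergence at most $\delta/T$ at each state, so it is feasible. Hence

$$\sum_s\bar A_k(s)\ge\sum_s\rho_k(s)\bar A_k(s)\ge\vartheta\sum_s\rho_k(s)a_k(s)\ge\vartheta\rho_{\min}\big(J^*-J(\pi_k)\big).$$

The sum is at most $S/(\vartheta\rho_{\min})$.

(c) Consider a state with nonzero gap. While the worse action has ratio above $1-\epsilon$, the logit stays in a bounded interval and $\chi\ge1-q>0$. So its increments in (3) are bounded away from zero. After finitely many steps the ratio is at most $1-\epsilon$, and it stays so. Then $\bar A_k(s)\ge\epsilon\,a_k(s)$ at every state, and the sum is at most $T/\epsilon$. ∎
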